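\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{{\intercal}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}

\title{Regularized Regression with Matrix and Vector Predictors:\\ Consistency and Limiting Distribution from One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least squares with a nuclear norm penalty and an $\ell_1$ penalty is a standard way to fit a low-rank matrix coefficient together with a sparse vector coefficient. Lin, Zeng and Zhang gave a consistency theorem and a limiting distribution for this estimator. We derive both from one elementary inequality, in which the sample problem and the limiting problem are compared at a single point. The proof needs no uniform convergence, no preliminary bound on the estimator and no argmin theorem. It also strengthens consistency to an explicit error bound and convergence in mean square. One term of the stated limiting distribution has to be corrected. We prove the corrected statement and determine exactly when the original one holds.
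\end{abstract}

\section{Introduction}\label{sec:intro}

In imaging and longitudinal studies, a subject is often described by a matrix of measurements together with a list of ordinary covariates. The matrix regression model of Zhou and Li \cite{ZL} for such data is
\begin{equation}\label{eq:model}
y_i=\langle X_i,B\rangle+\langle z_i,\gamma\rangle+\varepsilon_i,\qquad i=1,\dots,n.
\end{equation}
The predictors $X_i\in\R^{m\times q}$ and $z_i\in\R^p$ are nonrandom, the coefficients $B$ and $\gamma$ are unknown, and the errors are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$. Lin, Zeng and Zhang \cite{LZZ} estimate $(B,\gamma)$ by least squares, penalized by the nuclear norm of the matrix and the $\ell_1$ norm of the vector. Their main theoretical result has two parts: a limit in probability for penalties of order $n$ \cite[Theorem 2.1]{LZZ}, and a limit in distribution for penalties of order $\sqrt n$ \cite[Theorem 2.2]{LZZ}.

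Results of this form go back to Knight and Fu \cite{KF}, who treated the lasso. Bach \cite[Section 4]{Bach} then obtained both limits for the nuclear norm alone. More recently, Hejn\'y et al.\ \cite[Theorem 2.1]{HWBK} gave the limiting distribution for a general convex penalty under random design, and Choudhury et al.\ \cite[Theorems 3.1 and 3.2]{CDC} carried the approach of \cite{KF} over to multivariate regression with the nuclear norm. Quaini and Trojani \cite{QT} study related limits by writing penalized estimators as proximal mappings.

The difficulty in these proofs is the passage from convergence of objective functions to convergence of minimizers. For consistency, \cite{LZZ} obtains uniform convergence on compact sets from Pollard's convexity lemma \cite{Pollard}, and then argues separately that the estimator is bounded in probability. For the limiting distribution it appeals to Geyer \cite{Geyer}. The short proof in \cite{HWBK} likewise leaves this passage to a general argmin theorem. The more elementary method of Hjort and Pollard \cite{HP} avoids the boundedness step, but still rests on the convexity lemma.

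In this paper we make the passage directly. A difference quotient of a convex function lies above the directional derivative \emph{everywhere}. Hence, when the optimality conditions of the sample problem and the limiting problem are added, the approximation error at the estimator has a favorable sign and can be dropped. Only the error at the limiting minimizer remains, and that point does not depend on $n$. This gives three things. First, we obtain \cite[Theorem 2.1]{LZZ} with an explicit error bound. Second, the same inequality gives the limiting distribution. Third, we find that the nuclear norm term in \cite[Theorem 2.2]{LZZ} must be replaced by the one in \cite{Bach}, and we identify all cases in which the original statement is true.

The ingredients are classical. Adding two variational inequalities is the usual route to stability and regularization estimates \cite{LS,Glowinski}, and the good behavior of monotone limits under minimization is familiar from epi-convergence \cite[Chapter 7]{RW}. Almost surely convergent versions are used for convex minimizers in \cite{DKL}. The directional derivative of the nuclear norm is known \cite{Watson,Bach}, and we rederive it by Danskin's argument \cite{Danskin}. Our contribution is the short proof obtained by combining these ideas; it assumes none of the cited results.

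Section~\ref{sec:consistency} contains the complete proofs of both limit theorems. Section~\ref{sec:term} compares the second with its original statement, and Section~\ref{sec:conclusion} discusses extensions.

\vspace{2mm}
\noindent{\bf Notations and preliminaries.} Put $d=mq+p$. We identify a pair $v=(U,\beta)\in\R^{m\times q}\times\R^p$ with the vector in $\R^d$ formed by stacking the columns of $U$ and then $\beta$. The Euclidean, Frobenius, spectral and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$. Both $\|U\|_*$ and $\|\beta\|_1$ are at most $\sqrt d\,\|v\|$, and
\begin{equation}\label{eq:dual}
\|U\|_*=\max\{\langle G,U\rangle:\ \|G\|_2\le1\}.
\end{equation}
An empty matrix has trace and norm zero. If $v$ minimizes $g+R$, with $g$ differentiable and $R$ finite and convex, then
\begin{equation}\label{eq:vi}
0\le\langle\nabla g(v),v'-v\rangle+R(v')-R(v)\qquad\text{for all }v'.
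\end{equation}
Indeed, $0\le g(v+s(v'-v))-g(v)+s[R(v')-R(v)]$ for $0<s\le1$; divide by $s$ and let $s\downarrow0$.

\section{Consistency Analysis}\label{sec:consistency}

Write $\theta=(B,\gamma)$ and $x_i=(X_i,z_i)$. Given $\rho_n,\lambda_n\ge0$, the estimator $\hat\theta_n=(\widehat B_n,\hat\gamma_n)$ is a minimizer of
\[
Z_n(v):=\frac1n\sum_{i=1}^n(y_i-x_i^\T v)^2+\frac{\rho_n}{n}\|U\|_*+\frac{\lambda_n}{n}\|\beta\|_1,\qquad v=(U,\beta).
\]
The condition on the design is the one used in both theorems of \cite{LZZ}.

\begin{assumption}\label{as:design}
The matrices $S_n:=\frac1n\sum_{i=1}^nx_ix_i^\T$ converge to a positive definite matrix $S$.
\end{assumption}

Fix $\kappa>0$ below the smallest eigenvalue of $S$. From now on $n$ is large enough that $S_n\succeq\kappa I$. For $t>0$, consider the difference quotients
\[
\phi_t(U):=\frac{\|B+tU\|_*-\|B\|_*}{t},\qquad
\psi_t(\beta):=\frac{\|\gamma+t\beta\|_1-\|\gamma\|_1}{t}.
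\]
They are convex, $\sqrt d$-Lipschitz and zero at the origin. By convexity of the norms they are nondecreasing in $t$. As $t\downarrow0$ they therefore decrease pointwise to convex, $\sqrt d$-Lipschitz functions $\phi_0$ and $\psi_0$. For $A\succ0$, $w\in\R^d$ and $a,b,t\ge0$, let
\begin{equation}\label{eq:V}
V(A,w,a,b,t):=\argmin_{v=(U,\beta)}\ \big\{v^\T Av-2w^\T v+a\phi_t(U)+b\psi_t(\beta)\big\}.
\end{equation}
The minimizer exists and is unique because the objective is continuous and strongly convex. Substituting \eqref{eq:model} and expanding the square in $t^{-2}[Z_n(\theta+tv)-Z_n(\theta)]$ shows that, for every $t>0$,
\begin{equation}\label{eq:rescale}
\frac{\hat\theta_n-\theta}{t}=V\Big(S_n,\frac{w_n}{t\sqrt n},\frac{\rho_n}{tn},\frac{\lambda_n}{tn},t\Big),
\qquad w_n:=\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_ix_i\sim\mathcal N(0,\sigma^2S_n).
\end{equation}
Both theorems will follow from the next estimate, whose right-hand side does not involve $v'$.

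\begin{lemma}\label{lem:compare}
Let $v=(U,\beta)=V(A,w,a,b,t)$ and $v'=V(A',w',a',b',t')$, where $t'\ge t$ and $A'\succeq\kappa I$. Then $\|v'-v\|\le\delta/\kappa+\sqrt{\eta/\kappa}$, where
\begin{align*}
\delta&:=\|w'-w\|+\|(A'-A)v\|+\tfrac{\sqrt d}{2}\big(|a'-a|+|b'-b|\big),\\
\eta&:=\tfrac{a'}2\big[\phi_{t'}(U)-\phi_t(U)\big]+\tfrac{b'}2\big[\psi_{t'}(\beta)-\psi_t(\beta)\big].
\end{align*}
\end{lemma}

\begin{proof}
Write $v'=(U',\beta')$ and $h=v'-v$. By \eqref{eq:vi}, applied to each of the two problems,
\begin{align*}
0&\le 2\langle Av-w,h\rangle+a[\phi_t(U')-\phi_t(U)]+b[\psi_t(\beta')-\psi_t(\beta)],\\
0&\le 2\langle w'-A'v',h\rangle+a'[\phi_{t'}(U)-\phi_{t}(U')]+b'[\psi_{t'}(\beta)-\psi_{t}(\beta')].
\end{align*}
In the second line we have also used $\phi_{t'}(U')\ge\phi_t(U')$ and $\psi_{t'}(\beta')\ge\psi_t(\beta')$. Adding the two lines and writing $A'v'=A'v+A'h$ gives
\begin{align*}
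2h^\T A'h\le{}&2\langle w'-w-(A'-A)v,h\rangle+(a-a')[\phi_t(U')-\phi_t(U)]\\
&+(b-b')[\psi_t(\beta')-\psi_t(\beta)]+2\eta.
\end{align*}
The Lipschitz bounds now yield $\kappa\|h\|^2\le\delta\|h\|+\eta$, and solving this quadratic inequality proves the claim.
\end{proof}

The choice $t=t'=1$ gives \cite[Theorem 2.1]{LZZ} in a stronger form.

\begin{theorem}\label{thm:consistency}
Let Assumption~\ref{as:design} hold, and let $\rho_n/n\to\rho_0\ge0$ and $\lambda_n/n\to\lambda_0\ge0$. Denote by $\hat\theta$ the minimizer of
\[
Z(v):=(v-\theta)^\T S(v-\theta)+\rho_0\|U\|_*+\lambda_0\|\beta\|_1.
\]
Then
\begin{equation}\label{eq:bound}
\kappa\|\hat\theta_n-\hat\theta\|\le\frac{\|w_n\|}{\sqrt n}+\|(S_n-S)(\hat\theta-\theta)\|
+\frac{\sqrt d}{2}\Big(\Big|\frac{\rho_n}{n}-\rho_0\Big|+\Big|\frac{\lambda_n}{n}-\lambda_0\Big|\Big),
\end{equation}
and $\hat\theta_n\to\hat\theta$ in mean square, hence in probability. When $\rho_0=\lambda_0=0$ the limit is $(B,\gamma)$, so the estimator is consistent.
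\end{theorem}

\begin{proof}
By definition $\hat\theta-\theta=V(S,0,\rho_0,\lambda_0,1)$. Apply Lemma~\ref{lem:compare} with this vector as $v$, and with $v'$ given by \eqref{eq:rescale} at $t=1$. Here $\eta=0$, and the result is \eqref{eq:bound}. The first term on its right has second moment $\sigma^2\tr(S_n)/n\to0$. The other terms are nonrandom and tend to zero. If $\rho_0=\lambda_0=0$, then $Z$ is minimized at $\theta$.
\end{proof}

The choice $t=0$, $t'=n^{-1/2}$ gives the limiting distribution. To state it, let $B$ have rank $r$, and fix a full singular value decomposition $B=P\Sigma Q^\T$ with the positive singular values $\alpha_1,\dots,\alpha_r$ listed first. Split the orthogonal matrices as $P=[P_1\ P_2]$ and $Q=[Q_1\ Q_2]$, where $P_1$ and $Q_1$ have $r$ columns. The following is \cite[Theorem 2.2]{LZZ}, with the correction discussed in Section~\ref{sec:term}.

\begin{theorem}\label{thm:law}
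Let Assumption~\ref{as:design} hold, and let $\rho_n/\sqrt n\to\rho_0\ge0$ and $\lambda_n/\sqrt n\to\lambda_0\ge0$. Then $\sqrt n(\hat\theta_n-\theta)$ converges in distribution to the minimizer of
\begin{align*}
F(v):={}&v^\T Sv-2w^\T v+\rho_0\Big(\tr(P_1^\T UQ_1)+\|P_2^\T UQ_2\|_*\Big)\\
&+\lambda_0\Big(\sum_{j:\,\gamma_j\ne0}{\rm sgn}(\gamma_j)\beta_j+\sum_{j:\,\gamma_j=0}|\beta_j|\Big),
\end{align*}
where $w\sim\mathcal N(0,\sigma^2S)$. When $\rho_0=\lambda_0=0$ the limit is $S^{-1}w\sim\mathcal N(0,\sigma^2S^{-1})$.
\end{theorem}

\begin{proof}
Take $\xi\sim\mathcal N(0,\sigma^2I_d)$, realize $w$ as $S^{1/2}\xi$, and set
\[
v:=V(S,S^{1/2}\xi,\rho_0,\lambda_0,0),\qquad
v_n:=V\Big(S_n,S_n^{1/2}\xi,\frac{\rho_n}{\sqrt n},\frac{\lambda_n}{\sqrt n},\frac1{\sqrt n}\Big).
\]
These are random vectors, since $V$ is Lipschitz in its second argument by Lemma~\ref{lem:compare}. By \eqref{eq:rescale}, $v_n$ has the law of $\sqrt n(\hat\theta_n-\theta)$. Fix $\xi$ and apply the lemma with $v'=v_n$. The point $v$ does not depend on $n$. Thus $\delta\to0$, because $S_n$, $S_n^{1/2}$ and the penalty weights converge, and $\eta\to0$ by the definition of $\phi_0$ and $\psi_0$. So $v_n\to v$ for every $\xi$, and therefore in distribution.

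It remains to check that $\phi_0(U)$ and $\psi_0(\beta)$ are the two bracketed expressions in $F$. For $\psi_0$ this is the one-sided derivative of $|\cdot|$ in each coordinate. For $\phi_0$, orthogonal invariance lets us assume $P=I_m$ and $Q=I_q$. Put
\[
\mathcal G:=\{G:\ \|G\|_2\le1,\ \langle G,B\rangle=\|B\|_*\},
\]
and let $G_t$ attain the maximum in \eqref{eq:dual} for the matrix $B+tU$. By \eqref{eq:dual},
\[
\langle G,U\rangle\le\phi_t(U)\le\langle G_t,U\rangle\qquad\text{for all }G\in\mathcal G\text{ and }t>0.
\]
The bounded family $G_t$ has a cluster point as $t\downarrow0$, which lies in $\mathcal G$ by continuity. Hence $\phi_0(U)=\max_{G\in\mathcal G}\langle G,U\rangle$. The rows and columns of any $G\in\mathcal G$ have length at most one, and $\sum_{i\le r}\alpha_iG_{ii}=\sum_{i\le r}\alpha_i$. This forces $G_{ii}=1$ for $i\le r$, with zeros elsewhere in those rows and columns. Thus
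\[
\mathcal G=\left\{\begin{pmatrix}I_r&0\\0&K\end{pmatrix}:\ \|K\|_2\le1\right\},
\]
and \eqref{eq:dual} gives $\phi_0(U)=\tr(P_1^\T UQ_1)+\|P_2^\T UQ_2\|_*$. Finally, if $\rho_0=\lambda_0=0$, then $F$ is a quadratic with minimizer $S^{-1}w$.
\end{proof}

\section{The Nuclear Norm Term in the Limiting Distribution}\label{sec:term}

Where $F$ has the term $\|P_2^\T UQ_2\|_*$, the statement in \cite[Theorem 2.2]{LZZ} has
\begin{equation}\label{eq:diag}
\sum_{i=r+1}^{\min\{m,q\}}|P_{\cdot i}^\T UQ_{\cdot i}|,
\end{equation}
with $P_{\cdot i}$ and $Q_{\cdot i}$ denoting columns. This sum sees only the diagonal of the block $P_2^\T UQ_2$, and it depends on the choice of the bases $P_2$ and $Q_2$. Its maximum over these choices is $\|P_2^\T UQ_2\|_*$, but the maximizing bases vary with $U$. For example, take $m=1$, $q=2$, $B=0$, $P=1$ and $Q=I_2$. For $U=(u_1,u_2)$ we have $\phi_t(U)=(u_1^2+u_2^2)^{1/2}$ for all $t$, whereas \eqref{eq:diag} equals $|u_1|$.

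Let $F^{\rm diag}$ be $F$ with \eqref{eq:diag} in place of $\|P_2^\T UQ_2\|_*$. The next proposition shows that Theorem~\ref{thm:law} contains every case in which the original statement is true. It is proved in Appendix~\ref{app:term} and is not used in Section~\ref{sec:consistency}.

\begin{proposition}\label{prop:term}
Assume the hypotheses of Theorem~\ref{thm:law}. If $\rho_0=0$ or $(m-r)(q-r)\le1$, then $F^{\rm diag}=F$. In all other cases, $\sqrt n(\hat\theta_n-\theta)$ does not converge in distribution to $\argmin F^{\rm diag}$.
\end{proposition}

\section{Conclusion and Discussion}\label{sec:conclusion}

We have obtained the limit in probability and the limit in distribution by applying Lemma~\ref{lem:compare} at two scales. Intermediate scales need no further work. If $t_n\to0$, $t_n\sqrt n\to\infty$ and $(\rho_n,\lambda_n)/(nt_n)\to(a,b)$, then \eqref{eq:rescale} and the lemma give $(\hat\theta_n-\theta)/t_n\to V(S,0,a,b,0)$ in mean square; compare \cite[Section 4.3]{Bach}.

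The lemma uses only that the penalties are convex and Lipschitz. Both theorems therefore hold for the fused lasso, the sparse group lasso or any other seminorms, with their Lipschitz constants in \eqref{eq:bound} and their directional derivatives in $F$. The proof of Theorem~\ref{thm:consistency} also applies whenever the errors are centered and uncorrelated with variance $\sigma^2$. The argument does rely on the quadratic loss, and so it does not replace the general argmin theorems for losses such as least absolute deviation.

\appendix
\section{Proof of Proposition~\ref{prop:term}}\label{app:term}

If $\rho_0=0$, or if the block $P_2^\T UQ_2$ is empty or $1\times1$, the two functions coincide. Suppose then that $\rho_0>0$ and $(m-r)(q-r)\ge2$, and let
\[
L:=\{(U,\beta):\ P_2^\T UQ_2=0\}.
\]
We show that $\argmin F^{\rm diag}$ lies in $L$ with probability zero, while $\argmin F$ does so with positive probability. The two laws then differ, and Theorem~\ref{thm:law} gives the claim. Both minimizers are Lipschitz in $w$, as one sees by adding two instances of \eqref{eq:vi}, so both events are closed sets of values of $w$. Since $w$ has a positive density, it is enough to consider their Lebesgue measures.

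Write $u(w)=\argmin F^{\rm diag}$. Choose $r<i\le m$ and $r<j\le q$ with $i\ne j$, and put $e=(P_{\cdot i}Q_{\cdot j}^\T,0)$. This is a unit vector orthogonal to $L$. The penalty terms of $F^{\rm diag}$ are unchanged by translation along $e$. Replacing $(v,w)$ by $(v+se,w+sSe)$ therefore changes $F^{\rm diag}$ by a quantity independent of $v$, so
\[
u(w+sSe)=u(w)+se\qquad\text{for all }s\in\R.
\]
Consequently $\{w:u(w)\in L\}$ meets each line parallel to $Se$ at most once. By Fubini's theorem it has measure zero.

For $F$, let the subscripts $L$ and $\perp$ denote orthogonal projection onto $L$ and $L^\perp$. We can write
\[
F(v)=v^\T Sv-2w^\T v+R(v_L)+\rho_0\|P_2^\T UQ_2\|_*
\]
with $R$ convex, and $\|P_2^\T UQ_2\|_*\ge\|P_2^\T UQ_2\|_F=\|v_\perp\|$. Let $\bar v$ minimize $F$ over $L$. It depends on $w$ only through $w_L$. Bounding the quadratic below by its tangent at $\bar v$, and then using \eqref{eq:vi} within $L$, we get for every $v$
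\begin{align*}
F(v)-F(\bar v)&\ge\big[2\langle S\bar v-w,v_L-\bar v\rangle+R(v_L)-R(\bar v)\big]+2\langle S\bar v-w,v_\perp\rangle+\rho_0\|v_\perp\|\\
&\ge\big(\rho_0-2\|(S\bar v)_\perp-w_\perp\|\big)\|v_\perp\|.
\end{align*}
Thus, for each $w_L$, the point $\bar v\in L$ is the global minimizer of $F$ for all $w_\perp$ in a ball of radius $\rho_0/2$. By Fubini's theorem, $\{w:\argmin F\in L\}$ has positive measure. \hfill$\blacksquare$

\end{document}
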